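# Adaptive multiplier spaces for quasi-optimal mortar discretizations with arbitrary coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Lagrange multiplier spaces are constructed for mortar discretizations of symmetric elliptic problems with coercive subdomain forms. For any coefficient and any finite-dimensional subdomain spaces, a global eigenvalue problem built from exact subdomain solutions gives a multiplier space and a load correction. The resulting energy error is at most $\sqrt2$ times that of the best approximation by uncoupled subdomain functions. This constant is optimal among methods that leave discrete loads uncorrected. A local version uses two eigenvalue problems per interface and adds selected functions to the subdomain spaces. Relative to a freely chosen reference discretization, its constant is $(1+2C_F^2\Theta)^{1/2}$, where $\Theta$ is a tolerance and $C_F$ is the maximum number of interfaces per subdomain. For planar Lagrange elements of fixed degree and mesh-resolved coefficients, the number of added functions is bounded by a deluxe BDDC eigenvalue count plus a multiple of the number of exceptional mesh vertices. An example with $m$ channels of contrast $\eta$ shows that interface-wise multiplier spaces lose a factor of order at least $\eta^{1/4}$ on uncorrected discrete loads unless $m$ functions are added.

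## 1. Introduction

Mortar methods [2, 3, 4] couple independently chosen subdomain spaces through Lagrange multipliers. The multiplier space must be small enough to be stable and large enough to approximate the flux. Both requirements are usually verified for particular finite elements, with constants that may depend on the coefficient and the polynomial degree. The standard analysis in degree $p$ loses a factor $p^{3/4}$ [5], which can be reduced to an arbitrarily small power in the convergence rates [6]. A recent analysis of Nitsche coupling loses $p^{1/2}$ [7].

For iterative solvers, dependence on the coefficient is removed by choosing primal constraints from local eigenvalue problems [8, 9, 10]. Peng, Shu and Wang [1] brought this technique to mortar discretizations. Their balancing domain decomposition by constraints (BDDC) algorithm has condition number at most $2C_F^2\Theta$ for any contrast. This controls the solution of the discrete system, but not its accuracy. It leaves open whether a mortar method can always be as accurate as its subdomain spaces allow.

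In this paper, that question is answered by choosing the multiplier space itself from eigenvalue problems. We assume that the subdomain forms are coercive. The benchmark is the best approximation from the product $X$ of the subdomain spaces, with no continuity imposed. A load is called *discrete* if its subdomain Neumann solutions lie in $X$. There are four results.

- For every coefficient and every $X$, a global multiplier space and a load correction give the quasi-optimality constant $\sqrt2$ (Theorem 5.1). No inf-sup condition, inverse inequality or regularity is assumed. The correction vanishes for discrete loads, and no method with this property has a smaller universal constant (Example 7.1).
- Interface-wise multiplier spaces give the constant $(1+2C_F^2\Theta)^{1/2}$ after an adaptive enrichment of $X$ (Theorem 5.2). Here the error is measured against a reference discretization, in which only subdomain problems are solved. The enrichment can be replaced by a coarse modification of the multiplier space (Corollary 5.1).
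- For planar Lagrange elements and mesh-resolved coefficients, the size of the enrichment is bounded by a deluxe BDDC eigenvalue count plus a multiple of the number of exceptional vertices (Theorem 6.1). The constants in this bound depend on the degree and on shape regularity only.
- Interface-wise multiplier spaces alone are not robust for uncorrected discrete loads, however they are adapted to the coefficient (Theorem 7.1). This covers the discretization in [1] and conforming elements on matching meshes.

The closest theory is that of Veeser and Zanotti [11], who characterize quasi-optimality for a given nonconforming space and explain the need to modify the load. Here the space is to be found. Multiscale mortar and port reduction methods [14, 15] reduce the interface space while resolving the subdomain problems accurately. In that setting, Madureira and Sarkis [16] already use face eigenvalue problems for multipliers. Our subdomain spaces are prescribed and may be arbitrarily poor.

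The proofs use the geometry of two subspaces [19], stabilization by enrichment [17, 18], and weighted interpolation and residual estimates [20, 21]. The lower bound exploits checkerboard vertices, as do the negative results in [12, 13]. The new step is to compare the resolved and unresolved parts of the Schur complement, which gives stability and consistency together.

For a symmetric bilinear form $S$ we write $S(\mu)=S(\mu,\mu)$. The orthogonal projection onto a closed subspace $Y$ is $P_Y$.

Section 2 sets up the problem, and Section 3 decomposes the multipliers. The algorithms are stated in Section 4 and their errors are estimated in Section 5. Section 6 bounds the enrichment, Section 7 gives the lower bounds, and Section 8 concludes.

## 2. Model problem and Schur complement system

Let a bounded polygon $\Omega$ be divided into Lipschitz polygons $\Omega_1,\dots,\Omega_N$. The interior skeleton consists of open segments $F_k$, called interfaces, each shared by two subdomains. The partition need not be geometrically conforming. Let $C_F$ be the maximum number of interfaces of a subdomain.

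Let $H_D^1(\Omega_i)$ consist of the functions in $H^1(\Omega_i)$ that vanish on $\partial\Omega\cap\partial\Omega_i$. On the product of these spaces, set
$$
a(u,v)=\sum_{i=1}^N a_i(u,v),\qquad a_i(u,v)=\int_{\Omega_i}(\rho\nabla u\cdot\nabla v+\varepsilon uv),\qquad \|v\|^2=a(v,v).
$$
The coefficients are bounded and measurable, with $\inf\rho>0$ and $\varepsilon\ge0$. As in [1], each $a_i$ is assumed coercive. Orthogonality and distances refer to $a$.

A *load* $f$ is a bounded functional on the product space, for example an $L^2$ function. The exact solution $u^*\in H_0^1(\Omega)$ satisfies
$$
a(u^*,v)=f(v),\qquad \forall v\in H_0^1(\Omega).
$$
A *multiplier* $\mu$ is a bounded functional $b(\cdot,\mu)$ on the product space that vanishes on $H_0^1(\Omega)$. A function $\mu\in L^2(F_k)$ acts by $b(v,\mu)=\int_{F_k}[v]\mu$, where $[v]$ is the jump.

Let $X_i\subset H_D^1(\Omega_i)$ be any finite-dimensional spaces, and put $X=\bigoplus_iX_i$. Choose closed spaces $H_i$ with $X_i\subset H_i\subset H_D^1(\Omega_i)$, and put $H=\bigoplus_iH_i$. Define $w,z\mu\in H$ by the independent subdomain problems
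$$
a(w,v)=f(v),\qquad a(z\mu,v)=b(v,\mu),\qquad\forall v\in H.
$$
The load is *discrete* if $w\in X$.

A space $\Lambda$ of multipliers forms a *reference pair* with $H$ if $z$ is injective on $\Lambda$ and $z\Lambda$ is closed. The reference solution $(u,\lambda)\in H\times\Lambda$ is determined by
$$
w=u+z\lambda,\qquad u\perp z\Lambda. \tag{2.1}
$$
Two cases will be used.

- In the *exact pair*, $H_i=H_D^1(\Omega_i)$ and $\Lambda$ contains all multipliers. Then $u=u^*$, and we write $\lambda^*$ for $\lambda$.
- In an *interface pair*, $\Lambda=\bigoplus_k\Lambda_k$ with finite-dimensional $\Lambda_k\subset L^2(F_k)$. The $H_i$ may be the full spaces or independent fine finite element spaces. No compatibility between $\Lambda$ and $X$ is required.

An estimate $\|u-u_h\|\le K\operatorname{dist}(u,X)$ for the reference solution implies
$$
\|u^*-u_h\|\le K\operatorname{dist}(u^*,X)+(K+1)\|u^*-u\|. \tag{2.2}
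$$
If the $H_i$ are the full spaces, then (2.1) gives $\|u^*-u\|=\min_{\mu\in\Lambda}\|z(\lambda^*-\mu)\|$.

Given a finite-dimensional $M\subset\Lambda$ and a *load correction* $\lambda_0\in\Lambda$, the mortar problem is to find $u_h\in X$ and $\lambda_h\in\lambda_0+M$ such that
$$
\begin{aligned}
a(u_h,v)+b(v,\lambda_h)&=f(v),&&\forall v\in X,\\
b(u_h,\mu)&=0,&&\forall\mu\in M.
\end{aligned}\tag{2.3}
$$
The correction changes only the right-hand side, and $\lambda_0=0$ is the usual method. With $V_h=\{v\in X: b(v,\mu)=0\ \forall\mu\in M\}$, we have
$$
u_h=P_{V_h}(w-z\lambda_0). \tag{2.4}
$$

Put $P=P_X$ and $Q=I-P$ on $H$. Both act separately on each subdomain. The reference Schur complement splits as $S=S_h+S_e$, where
$$
S(\mu,\nu)=a(z\mu,z\nu),\quad S_h(\mu,\nu)=a(Pz\mu,Pz\nu),\quad S_e(\mu,\nu)=a(Qz\mu,Qz\nu).
$$
Eliminating $u_h$ from (2.3) gives the Schur complement system
$$
S_h(\lambda_h,\mu)=f(Pz\mu),\qquad\forall\mu\in M.
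$$
The remaining form $S_e(\mu)$ is the squared Galerkin error of the subdomain Neumann problems with data $\mu$.

## 3. Some auxiliary spaces and decompositions of the multipliers

First take any reference pair. The form $S_h$ has finite rank on the Hilbert space $(\Lambda,S)$. Consider
$$
S_h(\mu,\nu)=\theta S(\mu,\nu),\qquad\forall\nu\in\Lambda. \tag{3.1}
$$
Let $M_*$ be spanned by the eigenvectors with $\theta\ge1/2$, and let $U_*$ be its $S$-orthogonal complement. These spaces are also orthogonal for $S_h$, and hence for $S_e$. Moreover,
$$
S_e\le S_h\ \text{ on }M_*,\qquad S_h\le S_e\ \text{ on }U_*. \tag{3.2}
$$

Now take an interface pair, and let $F_k$ be shared by $\Omega_i$ and $\Omega_j$. Define
$$
H_{i,k}=\{v\in H_i: v=0\text{ on }\partial\Omega_i\setminus F_k\},\qquad \bar H_k=H_{i,k}\oplus H_{j,k}.
$$
Let $\bar P_k$ and $\bar Q_k$ be the orthogonal projections onto $\bar H_k\cap X$ and $\bar H_k\cap X^\perp$, respectively. Define quadratic forms on $\Lambda_k$ by
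$$
\bar S_k(\mu)=\|P_{\bar H_k}z\mu\|^2,\qquad \bar S_{h,k}(\mu)=\|\bar P_kz\mu\|^2,\qquad \bar S_{e,k}(\mu)=\|\bar Q_kz\mu\|^2 .
$$

Let $\mu=\sum_k\mu_k$ with $\mu_k\in\Lambda_k$. Functions in $\bar H_k$ vanish on all other interfaces, so
$$
\bar P_kz\mu=\bar P_kz\mu_k,\qquad \bar Q_kz\mu=\bar Q_kz\mu_k. \tag{3.3}
$$
On each subdomain, at most $C_F$ of the functions $z\mu_k$ are nonzero. Hence
$$
S(\mu)\le C_F\sum_kS(\mu_k),\qquad S_e(\mu)\le C_F\sum_kS_e(\mu_k). \tag{3.4}
$$
Also $\bar P_k=\bar P_kP$ and $\bar Q_k=\bar Q_kQ$, and these projections involve only the two subdomains next to $F_k$. Thus
$$
\sum_k\|\bar P_kv\|^2\le C_F\|Pv\|^2,\qquad \sum_k\|\bar Q_kv\|^2\le C_F\|Qv\|^2,\qquad v\in H. \tag{3.5}
$$

Fix a tolerance $\Theta\ge1$. The first local eigenvalue problem is
$$
\bar S_{e,k}(\mu,\nu)=\theta S(\mu,\nu),\qquad\forall\nu\in\Lambda_k. \tag{3.6}
$$
Let $M_k$ be spanned by its eigenvectors with $\theta<1/\Theta$, and $U_k$ by the others. These spaces are orthogonal for both forms, and
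$$
\Theta\bar S_{e,k}\le S\ \text{ on }M_k,\qquad S\le\Theta\bar S_{e,k}\ \text{ on }U_k. \tag{3.7}
$$

The second local problem is to diagonalize the positive semidefinite forms $S_e$ and $\bar S_{h,k}$ simultaneously on $M_k$. Let $\Pi_k$ be spanned by the basis vectors for which $S_e>\Theta\bar S_{h,k}$, and $\Delta_k$ by the others. We call the elements of $\Pi_k$ *primal multipliers*. For $\mu=\mu_\Delta+\mu_\Pi\in\Delta_k\oplus\Pi_k$,
$$
S_e(\mu_\Delta)\le\Theta\bar S_{h,k}(\mu_\Delta)\le\Theta\bar S_{h,k}(\mu). \tag{3.8}
$$
In particular, $S_h$ is definite on $\Delta_k$. So $\dim\Delta_k$ is at most the dimension of the jumps of $X$ on $F_k$, however large $\Lambda_k$ is.

## 4. Adaptive mortar algorithms

**Algorithm 4.1 (global multiplier space).** A reference pair is given.

*Step 1.* Compute $M=M_*$ from (3.1).

*Step 2.* Find $\lambda_0\in U_*$ with $S_e(\lambda_0,\nu)=f(Qz\nu)$ for all $\nu\in U_*$.

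*Step 3.* Solve (2.3).

**Algorithm 4.2 (interface-wise multiplier space).** An interface pair and $\Theta\ge1$ are given.

*Step 1.* Compute $\Lambda_k=\Delta_k\oplus\Pi_k\oplus U_k$ on every interface, and set $M=\bigoplus_kM_k$.

*Step 2.* Let $X_i^+$ be spanned by $X_i$ and the functions $(z\mu)|_{\Omega_i}$ with $\mu\in\Pi_k$ and $F_k\subset\partial\Omega_i$.

*Step 3.* Find $\lambda_{0,k}\in U_k$ with $\bar S_{e,k}(\lambda_{0,k},\nu)=f(\bar Q_kz\nu)$ for all $\nu\in U_k$. Set $\lambda_0=\sum_k\lambda_{0,k}$.

*Step 4.* Solve (2.3) with $X^+=\bigoplus_iX_i^+$ in place of $X$.

The corrections are well defined by (3.2) and (3.7), and both vanish for discrete loads. The spaces do not depend on the load. Steps 1–3 of Algorithm 4.2 use only subdomain problems and matrices on single interfaces.

**Remark 4.1.** If $V_h\not\subset H_0^1(\Omega)$, some load vanishes on $H_0^1(\Omega)$ but not on $V_h$. A correction is then necessary for quasi-optimality over all loads; compare [11].

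For a prescribed finite-dimensional space of loads, Algorithm 4.2 can dispense with it. Replace the range of $\bar Q_k$ by its intersection with the kernels of these loads. Then $\lambda_0=0$ for each of them. Since (3.3) and (3.5) remain true, Theorem 5.2 below holds with the same proof.

## 5. Analysis of the discretization error

We start from the second Strang lemma, written as an identity.

**Lemma 5.1.** If $S_h$ is definite on $M$, then (2.3) has a unique solution, and
$$
\|u-u_h\|^2=\|Qu\|^2+\sup_{0\ne\mu\in M}\frac{a(Qu,Qz\mu)^2}{S_h(\mu)}+\min_{\mu\in M}S_h(\lambda-\lambda_0-\mu). \tag{5.1}
$$
The supremum is read as zero if $M=\{0\}$.

*Proof.* Unique solvability follows from the Schur complement system. Put $Y=PzM$, so that $X=V_h\oplus Y$ orthogonally. By (2.1) and (2.4),
$$
u-u_h=Qu+P_Yu-P_{V_h}z(\lambda-\lambda_0),
$$
and these three terms are mutually orthogonal. Since $u\perp z\mu$, we have $a(u,Pz\mu)=-a(Qu,Qz\mu)$. This identifies $\|P_Yu\|^2$ with the supremum. The norm of the last term is the distance from $Pz(\lambda-\lambda_0)$ to $Y$. ∎

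**Theorem 5.1.** For every reference pair, Algorithm 4.1 satisfies $S_h\ge S/2$ on $M$, and
$$
\|u-u_h\|\le\sqrt2\operatorname{dist}(u,X) \tag{5.2}
$$
for every load. With the same $M$ and no load correction, the error is at most
$$
\sqrt2\operatorname{dist}(u,X)+\operatorname{dist}(w,X).
$$
For the exact pair, these are estimates for the exact solution $u^*$.

*Proof.* The stability bound follows from (3.2). The spaces $QzM_*$ and $QzU_*$ are orthogonal. They are closed, the second because $S_e\ge S/2$ on $U_*$. Let $e_M$ and $e_U$ be the projections of $Qu$ onto them, so that
$$
\|e_M\|^2+\|e_U\|^2\le\|Qu\|^2 .
$$
Since $S_e\le S_h$ on $M_*$, the supremum in (5.1) is at most $\|e_M\|^2$.

Write $\lambda=\lambda_M+\lambda_U$ according to $\Lambda=M_*\oplus U_*$. Step 2 and (2.1) give
$$
S_e(\lambda_0-\lambda_U,\nu)=a(Qu,Qz\nu),\qquad\forall\nu\in U_*.
$$
That is, $Qz(\lambda_0-\lambda_U)=e_U$. Choosing $\mu=\lambda_M$ bounds the minimum in (5.1) by
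$$
S_h(\lambda_U-\lambda_0)\le S_e(\lambda_U-\lambda_0)=\|e_U\|^2 .
$$
Adding the three terms proves (5.2).

Omitting the correction changes $u_h$ by $P_{V_h}z\lambda_0$. Its squared norm is at most $S_h(\lambda_0)\le S_e(\lambda_0)$. By Step 2, $Qz\lambda_0$ is a projection of $Qw$, so $S_e(\lambda_0)\le\|Qw\|^2$. ∎

For the exact pair, every approximation rate of the subdomain spaces therefore passes to the mortar solution. Nothing is lost through the contrast, the mesh ratio or the polynomial degree.

**Theorem 5.2.** For every interface pair, every $\Theta\ge1$ and every load, Algorithm 4.2 has a unique solution, and
$$
\|u-u_h\|\le K_\Theta\operatorname{dist}(u,X),\qquad K_\Theta=(1+2C_F^2\Theta)^{1/2}. \tag{5.3}
$$
The exact solution satisfies (2.2) with $K=K_\Theta$.

*Proof.* A superscript $+$ marks objects defined with $X^+$. Since $X\subset X^+$, we have $S_h\le S_h^+\le S$ and $S_e^+\le S_e$.

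Let $\mu=\mu_\Delta+\mu_\Pi\in M$. By Step 2, $Q^+z\mu_\Pi=0$. Using (3.4), (3.8), (3.3) and (3.5) in turn,
$$
S_e^+(\mu)\le S_e(\mu_\Delta)\le C_F\Theta\sum_k\bar S_{h,k}(\mu_k)\le C_F^2\Theta\,S_h(\mu)\le C_F^2\Theta\,S_h^+(\mu). \tag{5.4}
$$
Thus $S\le(1+C_F^2\Theta)S_h^+$ on $M$, and Lemma 5.1 applies with $X^+$. By (5.4), its first two terms sum to at most
$$
(1+C_F^2\Theta)\|Q^+u\|^2\le(1+C_F^2\Theta)\|Qu\|^2.
$$

Write $\lambda_k=\lambda_{M,k}+\lambda_{U,k}$ according to $\Lambda_k=M_k\oplus U_k$, and put $\nu_k=\lambda_{0,k}-\lambda_{U,k}$. By (2.1) and (3.3),
$$
\bar Q_kw=\bar Q_ku+\bar Q_kz\lambda_k .
$$
Step 3 and the orthogonality of $M_k$ and $U_k$ now give
$$
\bar S_{e,k}(\nu_k)=a(\bar Q_ku,\bar Q_kz\nu_k),
$$
so $\bar S_{e,k}(\nu_k)\le\|\bar Q_ku\|^2$. By (3.4), (3.7) and (3.5), the last term of (5.1) is at most
$$
S\Big(\sum_k\nu_k\Big)\le C_F\Theta\sum_k\|\bar Q_ku\|^2\le C_F^2\Theta\|Qu\|^2 .
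$$
Adding the two bounds proves (5.3). ∎

The two theorems combine to give a method in the original subdomain spaces.

**Corollary 5.1.** The space $M$ of Algorithm 4.2 has a subspace $M'$, independent of the load, of codimension at most $2\sum_k\dim\Pi_k$, with the following property. For a correction that is linear in $f$ and vanishes for discrete loads, the solution $u_h'$ of (2.3) with spaces $X$ and $M'$ satisfies
$$
\|u-u_h'\|\le4K_\Theta\operatorname{dist}(u,X).
$$

*Proof.* By (5.4), $(X^+,M)$ is a reference pair. Its solution for the load $f-b(\cdot,\lambda_0)$ is the function $u_h$ of Algorithm 4.2. Apply Algorithm 4.1 to this pair and this load.

The unresolved form of this pair has rank at most $\dim(X^+/X)\le2\sum_k\dim\Pi_k$. It is definite on the discarded space, which gives the codimension. By Theorem 5.1,
$$
\|u-u_h'\|\le\|u-u_h\|+\sqrt2\operatorname{dist}(u_h,X)\le\big(K_\Theta+\sqrt2(K_\Theta+1)\big)\operatorname{dist}(u,X).
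$$
The last factor is at most $4K_\Theta$. ∎

**Remark 5.1.** In Algorithm 4.2, the Schur complement is a sum of subdomain matrices, and each multiplier unknown belongs to one interface. This is the structure on which the preconditioner of [1] is built.

Theorem 5.1 uses only Hilbert space geometry, and Theorem 5.2 uses only (3.3)–(3.5) in addition. Both therefore hold in any dimension, and for other symmetric problems with coercive subdomain forms and the same interface structure.

## 6. Analysis of the number of primal multipliers

Theorem 5.2 is useful when few multipliers are primal. In this section we make the following assumptions.

- Each $X_i$ is the continuous Lagrange space of degree $s\ge1$ on a shape-regular triangulation $\mathcal T_i$.
- Each interface is a union of mesh edges on both of its sides. The two meshes are otherwise unrelated.
- The coefficient $\rho$ has a constant value $\rho_\tau$ on each element $\tau$. The coefficient $\varepsilon$ is constant, and $\varepsilon h_\tau^2\le\rho_\tau$.
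- Each $H_i$ contains the continuous piecewise polynomials of degree $s+3$ that vanish on $\partial\Omega_i$.

Constants $c,c_0,c_1$ depend only on $s$ and the shape regularity.

A *monotone chain* at a vertex $p$ is a sequence of distinct elements containing $p$, in which consecutive elements share an edge and $\rho$ does not decrease. Relative to $F_k$, a vertex $p$ of $\mathcal T_i$ is *regular* in the following cases.

1. It lies in the open segment $F_k$, and $\rho$ is constant on its patch. We let $\tau_p$ be any element of the patch.
2. It lies in $\Omega_i$, and monotone chains lead from all elements of its patch to one element $\tau_p$.
3. It lies in $\partial\Omega_i\setminus\bar F_k$, and from each element of its patch a monotone chain leads to an element with a boundary edge containing $p$.

Cases 2 and 3 are the usual quasi-monotonicity conditions [20, 21]. All other vertices, including the endpoints of $F_k$, are *exceptional*. Let $m_k$ be their total number in the two subdomains next to $F_k$.

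For $y\in X_i$, put
$$
r(y)=\sup\{a_i(y,\varphi):\ \varphi\in H_i,\ \varphi|_{\partial\Omega_i}=0,\ \|\varphi\|\le1\}.
$$

**Lemma 6.1.** There are a subspace $G\subset H_{i,k}$ of codimension at most $cm_k$ and a linear map $\mathcal I:G\to X_i\cap H_{i,k}$ such that
$$
\|\mathcal Iv\|\le c\|v\|,\qquad |a_i(y,v-\mathcal Iv)|\le c\,r(y)\|v\|,\qquad v\in G,\ y\in X_i.
$$

*Proof.* Define the weighted norm
$$
\|e\|_*^2=\sum_\tau\rho_\tau\big(h_\tau^{-2}\|e\|_{L^2(\tau)}^2+\|\nabla e\|_{L^2(\tau)}^2\big).
$$
The assumption on $\varepsilon$ gives $\|e\|\le\|e\|_*$.

*Interpolation.* Let $\bar v_\tau$ be the mean of $v$ on $\tau$. Let $\mathcal I_0v$ be continuous and piecewise linear, with value $\bar v_{\tau_p}$ at vertices of types 1 and 2, and value zero at all other vertices. As the first conditions defining $G$, require $\bar v_\tau=0$ on every element with an exceptional vertex. Then, for each vertex $p$ of each element $\tau$,
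$$
\rho_\tau|\bar v_\tau-\mathcal I_0v(p)|^2\le c\sum_{\tau'\ni p}\rho_{\tau'}\|\nabla v\|^2_{L^2(\tau')}.
$$
At an exceptional vertex the left side is zero. At a regular vertex, compare the means of successive elements along a monotone chain. For type 3, also use that $v$ vanishes on the final boundary edge. With the Poincaré inequality on elements, we obtain $\|v-\mathcal I_0v\|_*\le c\|v\|$.

*Moments on the interface.* The exceptional vertices cut $F_k$ into fewer than $m_k$ segments. In each segment, group the edges into disjoint consecutive pairs, leaving at most one edge unpaired.

Let $\sigma_p$ be a pair with middle vertex $p$, and let $\psi_p$ be the nodal hat function. There is a unique $q_p\in\mathcal P_{s-1}(\sigma_p)$ with
$$
\int_{\sigma_p}(v-\mathcal I_0v-\psi_pq_p)\,q=0,\qquad\forall q\in\mathcal P_{s-1}(\sigma_p).
$$
Extend $q_p$ constantly in the normal direction, and set
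$$
\mathcal Iv=\mathcal I_0v+\sum_p\psi_pq_p\in X_i\cap H_{i,k},\qquad e=v-\mathcal Iv.
$$
Since $\rho$ is constant on the patch of each middle vertex, scaling and the trace inequality give $\|e\|_*\le c\|v\|$. This proves the first estimate.

Complete the definition of $G$ by requiring $e$ to be $L^2$-orthogonal to $\mathcal P_{s-1}$ on each unpaired edge. At most $cm_k$ linear conditions have been imposed in all.

*Residuals.* Let $R_\tau=-\rho_\tau\Delta y+\varepsilon y$. On an interior edge $E$, let $J_E$ be the jump of $\rho\partial_ny$, and let $\rho_E$ be the larger adjacent coefficient. The bubble function estimate [21] gives
$$
\sum_\tau\rho_\tau^{-1}h_\tau^2\|R_\tau\|_{L^2(\tau)}^2+\sum_E\rho_E^{-1}h_E\|J_E\|_{L^2(E)}^2\le c\,r(y)^2. \tag{6.1}
$$
It follows by testing first with $\sum_\tau\rho_\tau^{-1}h_\tau^2\beta_\tau R_\tau$ and then with $\sum_E\rho_E^{-1}h_E\beta_EJ_E$, where $\beta_\tau$ and $\beta_E$ are the element and edge bubbles. Both test functions lie in $H_i$.

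*The flux on a pair of edges.* Take two neighbouring elements in the patch of a middle vertex $p$. Rescale so that $h=\rho=1$; the rescaled $\varepsilon$ is bounded. Let $g$ be the difference of the two polynomials representing $y$. In coordinates tangential and normal to the common edge, write $g=\sum_jg_j(t)n^j$.

Then $g_0=0$ and $g_1=\pm J_E$. If $\sum_jR_j(t)n^j$ is the difference of the two residual polynomials, then
$$
(j+2)(j+1)g_{j+2}=\varepsilon g_j-g_j''-R_j .
$$
Hence all coefficients of $g$ are bounded by the norms of $J_E$ and of the two element residuals. Passing through the patch and scaling back, we find a single polynomial $\pi_p\in\mathcal P_{s-1}(\sigma_p)$ on each pair such that, by (6.1),
$$
\sum_p\rho_{\tau_p}^{-1}h_{\tau_p}\|\rho\partial_ny-\pi_p\|_{L^2(\sigma_p)}^2\le c\,r(y)^2. \tag{6.2}
$$

*Conclusion.* Integration by parts and the moment conditions give
$$
a_i(y,e)=\sum_\tau\int_\tau R_\tau e+\sum_E\int_EJ_Ee+\sum_p\int_{\sigma_p}(\rho\partial_ny-\pi_p)e .
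$$
On each interior edge, apply the trace inequality from the element with the larger coefficient. Then (6.1) and (6.2) bound the right side by $c\,r(y)\|e\|_*$. ∎

Let $n_k(t)$ be the number of eigenvalues $\theta<1/t$ of
$$
\bar S_k(\mu,\nu)=\theta S(\mu,\nu),\qquad\forall\nu\in\Lambda_k. \tag{6.3}
$$
This problem does not involve $X$. Split its matrices by subdomain as $\bar S^{(i)}+\bar S^{(j)}$ and $S^{(i)}+S^{(j)}$. If the four matrices are invertible, the numbers $1/\theta$ are the eigenvalues of the pair of parallel sums
$$
(\bar S^{(i)})^{-1}:(\bar S^{(j)})^{-1},\qquad (S^{(i)})^{-1}:(S^{(j)})^{-1},
$$
where $A:B=(A^{-1}+B^{-1})^{-1}$. Thus $n_k(t)$ is the deluxe BDDC eigenvalue count [9, 10] at tolerance $t$, for traces represented by their moments against $\Lambda_k$.

**Theorem 6.1.** Under the assumptions of this section,
$$
\dim\Pi_k\le n_k(\Theta/c_0)+c_0m_k .
$$
The constant $c_0$ is independent of the contrast, the mesh sizes, their ratio and $\Lambda_k$.

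*Proof.* Fix $\mu\in\Lambda_k$ and one side $\Omega_i$. The orthogonal complement of $H_{i,k}\cap X^\perp$ in $H_{i,k}$ is $P_{H_{i,k}}X_i$. Hence there is $y\in X_i$ with
$$
|b(v,\mu)-a_i(y,v)|\le\bar S_{e,k}(\mu)^{1/2}\|v\|,\qquad\forall v\in H_{i,k}.
$$
In particular, $r(y)\le\bar S_{e,k}(\mu)^{1/2}$. For $v\in G$ and $e=v-\mathcal Iv$, write
$$
b(v,\mu)=b(\mathcal Iv,\mu)+\big(b(e,\mu)-a_i(y,e)\big)+a_i(y,e).
$$
By Lemma 6.1,
$$
b(v,\mu)^2\le c\big(\bar S_{h,k}(\mu)+\bar S_{e,k}(\mu)\big)\|v\|^2 .
$$

The condition $P_{H_{i,k}}z\mu\in G$, imposed on both sides, defines a subspace of $\Lambda_k$ of codimension at most $cm_k$. Taking $v=P_{H_{i,k}}z\mu$ on each side shows that, on this subspace,
$$
\bar S_k\le c_1(\bar S_{h,k}+\bar S_{e,k}).
$$

Put $t=\Theta/(2c_1)$. Intersect the subspace with the span of the eigenvectors of (6.3) with $\theta\ge1/t$. The intersection $W$ has codimension at most $n_k(t)+cm_k$. On $W\cap M_k$, (3.7) gives
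$$
S\le\tfrac{\Theta}{2}\big(\bar S_{h,k}+\bar S_{e,k}\big)\le\tfrac\Theta2\bar S_{h,k}+\tfrac12S .
$$
So $S_e\le S\le\Theta\bar S_{h,k}$ there. Every nonzero element of $\Pi_k$ satisfies $S_e>\Theta\bar S_{h,k}$. Therefore $W\cap\Pi_k=\{0\}$, and the bound follows. ∎

If $\rho$ is constant on each subdomain, then $m_k=4$, whatever the jumps. For separated straight channels crossing the subdomains transversally, $m_k$ is at most four plus a multiple of the number of channels.

## 7. Examples and lower bounds

In this section $\varepsilon=0$, the loads are discrete, and no load correction is used. Algorithms 4.1 and 4.2 both belong to this class of methods.

**Example 7.1.** Let $\Omega=(-1,1)\times(0,1)$ be split at $x_1=0$, with $\rho=1$. On the left half, let $X_1$ be spanned by
$$
\varphi=\sinh(\pi(x_1+1))\sin(\pi x_2).
$$
On the right half, let $X_2=\{0\}$. Take $f=a(\varphi,\cdot)$.

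The solution $u^*$ is half the even extension of $\varphi$, so $\operatorname{dist}(u^*,X)^2=\|\varphi\|^2/4$. Every multiplier space gives $u_h=0$ or $u_h=\varphi$. In both cases $\|u^*-u_h\|^2=\|\varphi\|^2/2$. Hence the universal constant $\sqrt2$ in Theorem 5.1 cannot be lowered.

**Example 7.2.** Let $\Omega=(0,3)\times(0,1)$ consist of three unit squares $\Omega_1,\Omega_2,\Omega_3$, with interfaces $F_1,F_2$. Fix $m\ge1$ and put $d=1/(3m+1)$. For $1\le j\le m$, define the channel
$$
W_j=(0,3)\times\big((3j-1)d,\,3jd\big).
$$
Let the bridge $B_j\subset\Omega_2$ be the parallelogram with vertices
$$
(1+d,(3j-3)d),\quad(1+2d,(3j-2)d),\quad(1+2d,(3j-1)d),\quad(1+d,(3j-2)d).
$$
Thus $B_j$ touches $W_j$ at one point. It also touches $W_{j-1}$, or the bottom boundary if $j=1$, at one point.

Set $\rho=\eta\ge1$ on the union $D$ of the channels and bridges, and $\rho=1$ elsewhere. The uniform triangulation $\mathcal T_d$ of step $d$, with diagonals of slope one, resolves $\rho$. Let each $X_i$ be a Lagrange space of any degree on any refinement of $\mathcal T_d|_{\Omega_i}$.

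**Theorem 7.1.** In Example 7.2, let $X_i^+\supset X_i$ be finite-dimensional spaces with $\dim(X_2^+/X_2)<m$. Let $M=M_1\oplus M_2$, with finite-dimensional $M_k\subset L^2(F_k)$. These choices may depend on $\eta$. Suppose that the uncorrected mortar method with spaces $X^+$ and $M$ satisfies
$$
\|u^*-u_h\|\le K\operatorname{dist}(u^*,X)
$$
for all loads $f=a(w,\cdot)$ with $w\in X$. Then
$$
K+1\ge c\,\eta^{1/4},
$$
where $c>0$ depends only on $m$ and $X$.

*Proof.* Divide $\rho$ by $\eta$, so that it equals $1$ on $D$ and $\delta=1/\eta$ elsewhere. Constants $C$ depend only on $m$ and $X$. Put $V=H_0^1(\Omega)$, and let $V_h$ be the constrained subspace of $X^+$. For a load given by $w$, we have $u^*=P_Vw$ and $u_h=P_{V_h}w$. We use two families of loads, indexed by unit vectors $\xi\in\mathbb R^m$.

*A load with almost zero solution.* There is $p_\xi\in X$, piecewise linear on $\mathcal T_d$ with bounded gradient, such that
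$$
\nabla p_\xi=(\xi_j,0)\ \text{ on }W_j,\qquad\nabla p_\xi=0\ \text{ on }B_j .
$$
In $\Omega_1$ and $\Omega_3$, the additive constant on each channel is fixed by the outer boundary. In $\Omega_2$, choose the constants successively along the chain $B_1,W_1,B_2,\dots,W_m$. Set all remaining nodal values to zero.

For $v\in V$ we have $\int_{W_j}\partial_1v=0$, and so $|a(p_\xi,v)|\le C\delta^{1/2}\|v\|$. Thus $\|P_Vp_\xi\|\le C\delta^{1/2}$. The assumed error bound gives
$$
\|P_{V_h}p_\xi\|\le C(K+1)\delta^{1/2}. \tag{7.1}
$$

*A discrete function close to $V$.* Let $q_\xi\in X$ be piecewise linear on $\mathcal T_d$ and vanish in $\Omega_2$. Let it equal $\xi_jx_1$ on $W_j\cap\Omega_1$ and $\xi_j(3-x_1)$ on $W_j\cap\Omega_3$, with all remaining nodal values zero.

Let $r$ be the distance to the contact points of the bridges. On $\Omega_2$, choose a function $\omega$ with these properties:

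- it equals $\xi_j$ on $W_j$;
- it vanishes on the bridges and on the top and bottom boundaries;
- on $F_1$ and $F_2$, it matches the traces of $q_\xi$ from the outer subdomains;
- it satisfies $|\omega|\le C$ and $|\nabla\omega|\le C/r$.

Near each contact point, a Lipschitz function of the polar angle suffices.

For $0<\alpha\le1$, the function $\omega\min\{1,(2r/d)^\alpha\}$ belongs to $H^1(\Omega_2)$ and has the same interface traces. Its energy is at most $C\alpha$ on $D$ and at most $C\delta/\alpha$ outside $D$. Take $\alpha=\delta^{1/2}$ and extend by $q_\xi$ to $\Omega_1\cup\Omega_3$. This shows that $\operatorname{dist}(q_\xi,V)\le C\delta^{1/4}$. Consequently $q'=P_{V_h}q_\xi$ satisfies
$$
\|q'-q_\xi\|\le C\gamma,\qquad\gamma=(K+1)\delta^{1/4}. \tag{7.2}
$$
The function $q'$ depends linearly on $\xi$. Since $\dim(X_2^+/X_2)<m$, we can fix a unit vector $\xi$ for which $q'|_{\Omega_2}\in X_2$.

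*Separation of the two interfaces.* Define $y=q'$ on $\Omega_1$ and $y=0$ on $\Omega_3$. On $\Omega_2$, let $y\in X_2$ have the nodal values of $q'$ on $F_1$ and zero at all other nodes.

The jump of $y$ equals that of $q'$ on $F_1$ and vanishes on $F_2$. Because $M$ is a product, $y\in V_h$.

The set $\bar D\cap\bar\Omega_2$ is connected and meets $\partial\Omega$, and functions in $X_2$ are continuous. Equivalence of norms on $X_2$ therefore gives, uniformly in $\delta$,
$$
\max_{\bar D\cap\bar\Omega_2}|v|^2+\delta\max_{\bar\Omega_2}|v|^2\le Ca_2(v,v),\qquad v\in X_2 .
$$
Hence $a_2(y,y)\le Ca_2(q',q')\le C\gamma^2$.

Let $q^{(1)}$ equal $q_\xi$ on $\Omega_1$ and zero elsewhere. By (7.2), $\|y-q^{(1)}\|\le C\gamma$. Moreover $a(p_\xi,q^{(1)})\ge d-C\delta$, and $\delta\le\gamma$. With (7.1) we obtain
$$
d-C\gamma\le a(p_\xi,y)\le\|P_{V_h}p_\xi\|\,\|y\|\le C\gamma(1+\gamma).
$$
So $\gamma$ is bounded below by a positive constant. ∎

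Theorem 7.1 covers standard and dual multipliers with either choice of nonmortar side. On matching meshes it covers the conforming method, obtained by taking $M_k$ to be the full trace space. For the same coefficient and the same $X$, Algorithm 4.1 has constant $\sqrt2$ with no added functions.

## 8. Conclusions

For symmetric problems with coercive subdomain forms, any subdomain spaces admit a mortar coupling with quasi-optimality constant $\sqrt2$, provided that non-discrete loads are corrected. In general the multipliers must link different interfaces. Interface-wise multipliers become sufficient after an adaptive enrichment, and the error relative to the reference solution is then controlled by the tolerance and $C_F$ alone.

Some limitations remain. Algorithm 4.1 requires a global eigenvalue problem, and the estimate for Algorithm 4.2 contains the reference error in (2.2). Theorem 6.1 is planar and is not uniform in the degree. It is uninformative for coefficients drawn independently on every element, where a fixed fraction of the vertices is typically exceptional, although Theorems 5.1 and 5.2 still apply. No numerical experiments are reported.
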